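# A Short Probabilistic Analysis of the Data Size Needed for Reliable Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pattern in a labeled Boolean data set is a good rule if it is frequent among the true examples and infrequent among the false ones. Haraguchi and Yagiura bounded the expected number of good rules in a sufficiently large set of independent examples. They assumed that each vector has probability at most $p$ as a true example and at least $q>0$ as a false example. We derive their main theorem, with the same constants, by applying one lemma twice. The lemma rests on a count of lists and a one-line integral estimate, and no tail inequality is quoted. The same proof improves their final bound $n\varepsilon$ to $\min\{2,n\}\varepsilon$, where $n$ is the number of variables. With one additional step we also show that, for uniformly random data and fixed frequency thresholds $a_0<a_1$, $O(\log n)$ examples of each label bring the expected number of good rules down to at most 1.

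**Keywords:** frequent patterns, good rules, sample size, likelihood ratio, probabilistic analysis.

## 1 Introduction

Let $\mathbf B=\{0,1\}$, and consider a data set made up of $m_1\ge1$ true examples $X_1$ and $m_0\ge1$ false examples $X_0$. Examples are vectors in $\mathbf B^n$ and are counted with multiplicity. A *pattern* $r=(J,b)$ prescribes values $b\in\mathbf B^J$ on a nonempty set $J\subseteq\{1,\dots,n\}$. Its *size* is $|J|$, and it *appears* in $x$ if $x|_J=b$. For a collection $Y$ of examples, the *frequency* $f(r,Y)$ is the fraction of $Y$ in which $r$ appears. Given $a_1,a_0\in[0,1]$, the pattern $r$ is a *good rule* if
$$f(r,X_1)\ge a_1\quad\text{and}\quad f(r,X_0)\le a_0 .$$

In a small data set, a pattern can be a good rule by chance. Haraguchi and Yagiura [4] therefore proposed to trust good rules only when a random data set of the same size would contain hardly any. Their main theorem [4, Theorem 6] gives explicit data sizes for this purpose, under the two assumptions recalled in Section 2.1.

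The proof in [4] quotes Chernoff's inequality and both tails of Hoeffding's inequality. It uses the monotonicity of binomial tails to replace the probability of each pattern by an extreme value. It then establishes three estimates for patterns of a fixed size and adds them over the sizes. The estimate based on Chernoff's inequality is in fact redundant, but deleting it leaves all the other steps in place.

In this paper, we obtain the whole theorem from a single elementary lemma. The lemma compares binomial probabilities term by term, so it needs neither a quoted tail bound nor monotonicity. It treats frequent and infrequent patterns in one computation, and it covers a whole range of sizes at once. Section 2.2 contains the complete proof. Section 3, which that proof does not use, lowers the required number of true examples, in response to the call for tighter bounds in [4].

We retain from [4] the use of linearity of expectation and the distinction between short and long patterns. Counting hypotheses through their descriptions is the Occam's razor argument of Blumer et al. [1]. Comparing a binomial distribution with one centered at the threshold is a known route to Hoeffding's bound [6]; see Chen [2] and Mulzer [7, Section 3.4]. We estimate the resulting ratio by the usual calculus argument for the two-point Pinsker inequality. Our contribution is to combine these ideas into one short proof of the theorem. The study in [4] was continued by Haraguchi, Yagiura, Boros and Ibaraki [5]. We have not examined the proofs in that article, and our comparisons refer to [4].

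## 2 Probabilistic Analyses

### 2.1 Preliminaries

We use the model of [4], conditioned as it is there on the numbers of true and false examples.

**Assumption 1** All examples are independent. The true examples have distribution $P_1$ on $\mathbf B^n$, and the false examples have distribution $P_0$.

**Assumption 2** There are constants $p,q>0$ such that $P_1(x)\le p$ and $P_0(x)\ge q$ for every $x\in\mathbf B^n$.

Let $c_\omega(r)$ be the probability that $r$ appears in a vector drawn from $P_\omega$. There are $2^k\binom nk$ patterns of size $k$. Each of them appears in exactly $2^{n-k}$ vectors, and hence satisfies
$$c_1(r)\le 2^{n-k}p,\qquad c_0(r)\ge 2^{n-k}q. \tag{1}$$

We write $E^*$ for the expected number of good rules. For $t\in(0,a_1)$, $s\in(0,1)$ and $\varepsilon\in(0,1]$, the thresholds of [4] are
$$k_1=n-\log_2\frac{a_1-t}{p},\qquad M_1(t)=\frac{n\ln(2n)-\ln\varepsilon}{2t^2},$$
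$$k_0=n-\log_2\frac{a_0+s}{q},\qquad M_0(s)=\frac{k_0\ln(2n)-\ln\varepsilon}{2s^2}.$$
In all sums below, $k$ ranges over $\{1,\dots,n\}$.

### 2.2 Upper Bound on $E^*$

Let $Y$ consist of $m\ge1$ independent vectors from an arbitrary distribution on $\mathbf B^n$, and let $c(r)$ be the probability that $r$ appears in one of them. We say that $r$ *crosses* $a\in[0,1]$ in $Y$ if $a$ lies between $c(r)$ and $f(r,Y)$, endpoints included.

**Lemma 1** *Let $K$ be real and $\delta>0$. Let $F$ be a set of patterns $r$ of size at most $K$ with $|c(r)-a|\ge\delta$. Then the expected number of patterns in $F$ that cross $a$ is at most $(2n)^Ke^{-2m\delta^2}$.*

**Proof.** We may assume that $F\neq\emptyset$, so that $K\ge1$. A pattern in $F$ is determined by a list of $\lfloor K\rfloor$ pairs (variable, value), with repetitions allowed. Thus $|F|\le(2n)^K$.

Fix $r\in F$ and put $c=c(r)$. We may assume that $0<c<1$, since otherwise $f(r,Y)=c\ne a$ with probability 1. Put $w_j(z)=\binom mj z^j(1-z)^{m-j}$, so that $\Pr(f(r,Y)=j/m)=w_j(c)$. If $a$ lies between $c$ and $j/m$, then $w_j(a)>0$ and
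$$\ln\frac{w_j(a)}{w_j(c)}=m\int_c^a\frac{j/m-z}{z(1-z)}\,dz\ \ge\ 4m\int_c^a(a-z)\,dz=2m(a-c)^2. \tag{2}$$
The inequality is valid for either order of $a$ and $c$. Indeed, inside the interval, $j/m-z$ and $a-z$ both have the sign of $a-c$, the former is at least as large in absolute value, and $z(1-z)\le1/4$.

Hence $w_j(c)\le e^{-2m\delta^2}w_j(a)$ for every such $j$. Since $\sum_{j=0}^m w_j(a)=1$, the pattern $r$ crosses $a$ with probability at most $e^{-2m\delta^2}$. Summing over $F$ proves the lemma. □

**Theorem 1** *Under Assumptions 1 and 2, let $t\in(0,a_1)$, $s\in(0,1)$ and $\varepsilon\in(0,1]$. If $m_1\ge M_1(t)$ and $m_0\ge M_0(s)$, then*
$$E^*\le\sum_{k\le k_0}\varepsilon+\sum_{k_0<k<k_1}2^k\binom nk+\sum_{k\ge k_1}\varepsilon, \tag{3}$$
*and each of the two outer sums, if nonempty, may be replaced by a single $\varepsilon$. If in addition $s\le q(a_1-t)/p-a_0$, then $E^*\le\min\{2,n\}\,\varepsilon$.*

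**Proof.** Call a pattern *short* if its size is at most $k_0$, and *long* if it is not short and its size is at least $k_1$.

By (1), a short pattern has $c_0(r)\ge a_0+s$, so it is good only if it crosses $a_0$ in $X_0$. By Lemma 1, short patterns contribute at most $(2n)^{k_0}e^{-2m_0s^2}\le\varepsilon$ to $E^*$.

By (1), a long pattern has $c_1(r)\le a_1-t$, so it is good only if it crosses $a_1$ in $X_1$. By Lemma 1, long patterns contribute at most $(2n)^{n}e^{-2m_1t^2}\le\varepsilon$.

An empty class contributes nothing, and the middle sum in (3) counts all the remaining patterns. This proves the first assertion. The additional condition is equivalent to $k_1\le k_0$, in which case no pattern remains and $E^*\le2\varepsilon$. If $n=1$, only one of the two classes is then nonempty, and $E^*\le\varepsilon$. □

Theorem 1 contains both assertions of [4, Theorem 6]. That theorem also assumes $t\le a_1(1-e^{-2})$ and $m_1\ge(n\ln(2n)-\ln\varepsilon)/a_1$, neither of which was needed.

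**Remark.** The only analytic step above is (2), and the theorem itself implies an estimate of this kind. Take $n=1$, $p=q=1/2$, $a_1=0.2$, $t=0.1$ and $a_0=1/2-s$ with $0<s\le1/2$. Let $m_0$ be large enough that $\varepsilon=2e^{-2m_0s^2}\le1$. Then $M_0(s)=m_0$, and (3) reads $E^*\le\varepsilon$. As $m_1\to\infty$, both patterns are frequent in $X_1$ with probability tending to 1. So, if $S$ counts the heads in $m_0$ tosses of a fair coin, (3) yields
$$\Pr\big(S\le(1/2-s)m_0\big)\le e^{-2m_0s^2}.$$
Every proof of the theorem therefore also proves this case of Hoeffding's inequality.

## 3 Studies on the Needed Data Size

### 3.1 A Smaller Number of True Examples

The threshold $M_1(t)$ has the factor $n$ where $M_0(s)$ has $k_0$. A second look at the integral in (2) removes this asymmetry. The monotonicity that we use is analogous to the inequality $\Pr_{z^\gamma}(A)\le\Pr_z(A)^\gamma$ for increasing events $A$ and $\gamma\ge1$ in percolation theory [3, Chapter 2]. We prove it directly.

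**Theorem 2** *Under Assumptions 1 and 2, let $t\in(0,a_1)$, $s\in(0,1)$ and $\varepsilon\in(0,1]$. If*
$$m_1\ge\frac{k_1\ln(2n)-\ln\varepsilon}{2t^2}\quad\text{and}\quad m_0\ge M_0(s),$$
*then (3) holds as displayed. If in addition $s\le q(a_1-t)/p-a_0$, then $E^*\le n\varepsilon$.*

**Proof.** Short patterns are treated as in Theorem 1. It is thus enough to show that the patterns of each size $k\ge k_1$ contribute at most $\varepsilon$.

Put $u(y)=2^{n-y}p$. Since $P_1$ sums to 1, we have $u(0)\ge1\ge a_1$. Also $u(k_1)=a_1-t$, and so $k_1>0$. Define $h(y)=(a_1-u(y))/(1-u(y))$ when $u(y)<a_1$, and $h(y)=0$ otherwise. For real $k\ge k_1$, the substitution $z=u(y)$ gives
$$H(k):=\int_{u(k)}^{a_1}\frac{a_1-z}{z(1-z)}\,dz=(\ln2)\int_0^k h(y)\,dy .$$
The function $h$ is nondecreasing, because $u$ decreases and $(a_1-z)/(1-z)$ is positive and nonincreasing for $z<a_1$. Therefore $H(k)/k$ is nondecreasing. Moreover, $H(k_1)\ge2t^2$ because $z(1-z)\le1/4$. Using $\varepsilon\le1$, we obtain
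$$m_1H(k)\ge\frac{k}{k_1}\,2m_1t^2\ge k\ln(2n)-\ln\varepsilon .$$

Now let $r$ have size $k\ge k_1$, and put $c=c_1(r)\le u(k)$. If $c=0$, then $r$ is good with probability 0. Otherwise, the equality in (2) with $m=m_1$ and $a=a_1$ shows that $w_j(c)\le e^{-m_1H(k)}w_j(a_1)$ for all $j\ge a_1m_1$. Summing over these $j$, we see that $r$ is good with probability at most $\varepsilon(2n)^{-k}$. There are at most $(2n)^k$ patterns of size $k$, which completes the proof. □

### 3.2 Data Size for Uniformly Random Data

For the uniform distribution and fixed $a_0<a_1$, Theorem 2 reduces the sufficient data size from order $n\log n$ to order $\log n$. This order cannot be lowered.

**Corollary 1** *Under Assumption 1, let $P_1$ and $P_0$ be uniform and let $a_0<a_1$. Put $\kappa=\log_2\frac{2}{a_1+a_0}$. If*
$$\min\{m_1,m_0\}\ge\frac{2\,(\kappa\ln(2n)+\ln n)}{(a_1-a_0)^2},$$
*then $E^*\le1$. Conversely, $E^*\le1$ implies $m_1+m_0\ge\log_2(2n)$.*

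**Proof.** Apply Theorem 2 with $p=q=2^{-n}$, $s=t=(a_1-a_0)/2$ and $\varepsilon=1/n$, for which $k_0=k_1=\kappa$. For the converse, each of the $2n$ patterns of size 1 appears in every true example and in no false example with probability $2^{-m_1-m_0}$. Hence $E^*\ge2n\cdot2^{-m_1-m_0}$. □

For instance, when $(n,a_1,a_0)=(13,0.1,0)$, Corollary 1 asks for 3330 examples of each label. The bounds reported in [4] are 6036.04 true and 6029.60 false examples. The constants remain far from tight, since the exact computation in [4] attains $E^*\le1$ with 95 true and 167 false examples.

## 4 Conclusion

We have proved the main theorem of Haraguchi and Yagiura from one self-contained lemma, applied once to the false examples and once to the true examples. The proof keeps their constants, drops two of their hypotheses, and replaces $n\varepsilon$ by $\min\{2,n\}\varepsilon$. The same integral shows that, for uniformly random data and fixed $a_0<a_1$, the smallest data size with $E^*\le1$ has order $\log n$. We have not determined the best constant in this estimate.
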